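# Exact Cut-Set Thresholds for the Gaussian Multiple Access Diamond Channel with Three or More Conferencing Base-Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor feeds $K$ base stations over links of capacity $C$. The base stations confer over links of capacity $C_0$ and then transmit, each with power $P$, over a Gaussian multiple access channel. We study the threshold on $C$ up to which the capacity equals the cut-set value $KC$.

For one round of conferencing, we find this threshold exactly on every $m$-regular, $m$-edge-colorable graph ($m\ge2$) without cycles of length three or four. Examples are even rings with $K\ge6$ and honeycomb networks. The result holds for all $C_0$ up to an explicit level, beyond which less than $m-1$ units of received SNR remain to be gained.

For three fully connected base stations and one round, the same formula is exact when $96\le e^{12C_0}\le(3P+2)(9P+2)/4$, with $C_0$ in nats. Under the second inequality alone, it is within $0.01$ bit of the threshold on $3C$ for any number of rounds.

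In the optimal scheme, the base stations take turns sending multiple descriptions to their neighbors. In the same ranges, the results also give the sum capacity of the $K$-user Gaussian multiple access channel with conferencing encoders.

## I. Introduction

In the downlink of a cloud radio access network, a central processor (CP) reaches a user through several base stations (BSs). Beamforming requires the BSs to share information, and whatever the CP sends twice is lost from the total fronthaul rate. Links between the BSs allow sharing without this loss. We ask how high a rate such links can support.

Without conferencing, the network is the multiple access diamond channel [2]. Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] found its two-relay Gaussian capacity over ranges of link rates. They combined Marton coding with Ozarow's auxiliary output [6]. Symmetric networks with more relays were treated in [5]. Park and Heath [7] recently gave checkable conditions for the exact capacity when a fully informed station is assisted by two wired helpers.

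Conferencing between two relays was studied in [8], [9]. Dikshtein, Saeedi Bidokhti and Shamai [1] introduced the three-relay network. They gave a common-cloud scheme and an upper bound, which differ in general, and left $K$ relays with restricted links to future work.

A related model is Willems's multiple access channel (MAC) with conferencing encoders [10]. Its Gaussian capacity region is known for two users [11]. For three users on a one-way ring, the bounds of [12] meet on part of the parameter range. General $K$-user bounds appear in [13].

In this work we show that, in the ranges stated below, the best use of the conferencing links is a multiple description code. One BS at a time acts as a second CP and sends correlated codewords to its neighbors. We prove that this scheme is:

- exactly optimal on a class of sparse graphs, except close to the rate at which one round of conferencing saturates (Theorem 2);
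- exactly optimal for the three-relay network of [1], on an explicit interval of $C_0$ (Theorem 3);
- within $0.01$ bit of optimal for that network with any number of rounds, for all $C_0$ below an explicit level (Theorem 4).

Optimality refers to the threshold. Above it, we show that the capacity is strictly less than $KC$, but we do not determine its value.

The main new step regroups the $mK$ conferencing messages of an arbitrary code into $m$ descriptions. An operator inequality then compares the network with one informed relay and $m$ helpers. For the latter network we use Ozarow's method, and the two-helper case is close to [7]. We also use the Hoeffding decomposition [14], and a form of wringing [15] by weak Gaussian observations, in the spirit of [16].

## II. Problem Formulation

Logarithms are natural. The BSs are the vertices of an $m$-regular graph on $[K]$, with $m\ge2$. Each edge carries one link of capacity $C_0>0$ in each direction. A code of length $n$ for a uniform message $M$ has three phases.

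1. *CP to BSs.* BS $k$ receives a function $W_k$ of $M$, which takes at most $e^{nC}$ values.
2. *Conferencing.* BS $j$ sends each neighbor $k$ a function $W_{kj}$ of $W_j$, which takes at most $e^{nC_0}$ values.
3. *BSs to the user.* BS $k$ sends $X_k\in\mathbb R^n$, a function of $T_k=(W_k,(W_{kj})_j)$, with $\|X_k\|^2\le P$.

Here $\|X\|^2=\frac1n\mathbb E|X|^2$, and $\operatorname{mmse}$ is normalized in the same way. The user observes
$$Y=S+Z,\qquad S=X_1+\dots+X_K,\qquad Z\sim\mathcal N(0,I_n).$$
The capacity is the supremum of the rates achievable with vanishing average error probability. It is at most $KC$. We define the *threshold*
$$R^*=\sup\{KC:\text{the capacity equals }KC\},$$
and write
$$\Pi=KP,\qquad B=mKC_0$$
for the total power and the total conferencing rate.

**Remark 1.** This is the one-round model of [1]. In Theorem 4 only, we allow any number of rounds. A message may then depend on everything its sender has received, and the product of the alphabet sizes on each link is at most $e^{nC_0}$.

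**Remark 2.** If the $W_k$ are independent messages of arbitrary rates, we obtain the Gaussian MAC with conferencing encoders. Our scheme uses independent $W_k$, and our converses need only their approximate independence. Hence every value of, or bound on, $R^*$ below also holds for the sum capacity of that MAC.

## III. The Case of $K$ Relays

### A. Lower Bound

For a beamforming gain $g\in(2,m+1)$, define
$$\Gamma(g)=\frac12\ln\left[\frac1{g-1}\Big(\frac{m-1}{m+1-g}\Big)^{m-1}\right],\qquad u_0=\frac{m(g-2)}{m+1-g},\qquad u=\min\{u_0,\Pi\},$$
$$B_g=\frac12\ln(1+gu)+\Gamma(g),\qquad R_g=\frac12\ln\frac{(1+\Pi)(1+gu)}{1+u}.\tag{1}$$
The function $B_g$ increases continuously from $0$ to $\infty$. From now on, **$g$ denotes the solution of $B_g=B$.** Let $g^\dagger$ be the unique gain at which $u_0=g\Pi$.

The scheme has $K$ time slots. In slot $k$, only BS $k$ and its neighbors transmit. The neighbors send Marton-coded codewords chosen by BS $k$. BS $k$ sends a multiple of their sum, plus a private codeword.

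**Theorem 1.** *On every $m$-regular graph, the capacity equals $KC$ whenever $KC\le R_g$.*

The proof is in Appendix A.

### B. Converse for Sparse Graphs

Call the graph *sparse* if it has no cycle of length three or four and its edges can be properly colored with $m$ colors. By König's theorem, every regular bipartite graph without four-cycles is sparse.

**Theorem 2.** *Let the graph be sparse. If $g\le g^\dagger$, the capacity equals $KC$ if and only if $KC\le R_g$. If $g>g^\dagger$, then*
$$\tfrac12\ln(1+g\Pi)\le R^*\le\tfrac12\ln(1+(m+1)\Pi),$$
*and the arguments of the two logarithms differ by less than $m-1$.*

The proof is in Appendix D.

### C. Example: Rings

Let $m=2$ and $\varepsilon=e^{-2B}$. When $u=u_0$, (1) reduces to $e^{2B}=(2g-3)/(3-g)^2$ and $e^{2R_g}=(1+\Pi)(2g-3)$. Eliminating $g$ gives
$$R_g=\tfrac12\ln(1+\Pi)+\ln\big(\sqrt{3+\varepsilon}-\sqrt\varepsilon\big)\quad\text{if}\quad e^{2B}\le\tfrac14(\Pi+2)(3\Pi+2).\tag{2}$$
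The condition in (2) is $u_0\le\Pi$, and it implies $g<g^\dagger$.

**Corollary 1.** *On an even ring with $K\ge6$, if $e^{4KC_0}\le(KP+2)(3KP+2)/4$, then*
$$R^*=\tfrac12\ln(1+KP)+\ln\Big(\sqrt{3+e^{-4KC_0}}-e^{-2KC_0}\Big).$$

In this range, conferencing multiplies $1+KP$ by a factor that does not depend on $P$.

## IV. The Case of 3 Relays: Symmetric

The network of [1] is the triangle, with $m=2$, $\Pi=3P$ and $\varepsilon=e^{-12C_0}$. It is not sparse. Put
$$R_\triangle=\tfrac12\ln(1+3P)+\ln\big(\sqrt{3+\varepsilon}-\sqrt\varepsilon\big).$$

### A. One Round

**Theorem 3.** *For the triangle with one round, suppose $17/6\le g\le g^\dagger$. Then the capacity equals $3C$ if and only if $3C\le R_g$. In particular, $R^*=R_\triangle$ whenever*
$$96\le e^{12C_0}\le\tfrac14(3P+2)(9P+2).\tag{3}$$

The proof is in Appendix E. The interval (3) is nonempty for $P\ge10/3$. At $P=100$ it covers $0.55\le C_0\le1.33$ bits.

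### B. Any Number of Rounds

**Theorem 4.** *For the triangle with any number of rounds, and for all $P$ and $C_0$,*
$$R^*\le R_\triangle+\tfrac12\ln\tfrac{80}{79}.$$
*If the second inequality in (3) holds, one round achieves $R_\triangle$. In that case $R^*$ is within $0.01$ bit of $R_\triangle$.*

The proof is in Appendix F.

**Remark 3.** The Gaussian common-cloud rate [1, Prop. 4] reaches $3C$ only if its term $F_1$ vanishes. Its constraints involving $F_5$ and $2F_6-F_1$ then require
$$e^{6C}\le\frac{3(1+3P)}{1+2\sqrt\varepsilon}.$$
The right side is strictly below $e^{2R_\triangle}$. At $P=1$ and $C_0=1/6$ bit, the common cloud gains at most $0.293$ bit over no conferencing. By Theorem 4, the optimal gain lies between $0.381$ and $0.391$ bit.

## V. Conclusions and Discussion

For two users, the Gaussian sum capacity is attained by a common message [11]. With more base stations, a sender should give its neighbors different, correlated descriptions. We have proved that this is exactly optimal on sparse graphs and on the triangle, in the stated ranges.

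Several cases remain open: the exact threshold of the triangle for $g<17/6$, the range $g>g^\dagger$, other graphs such as complete graphs with $K\ge4$, and the capacity above the threshold.

## Appendix

### A. Proof of Theorem 1

Put
$$d=\frac{\Pi-u}{1+u},\qquad q=gu(1+d),\qquad s=d+q.$$
Then $d+q/g=\Pi$ and $R_g=\frac12\ln(1+s)$.

The CP gives an independent $K$th of the message to each BS. In slot $k$, which has length $n/K$, each link leaving BS $k$ supplies $KC_0$ nats per symbol.

Label the neighbors $1,\dots,m$. Their inputs $X_1,\dots,X_m$ are Gaussian, with variance $(g-1)q/(mg^2)$ and pairwise correlation $(g-2)/(m-1)$. Their total correlation is $\Gamma(g)$. BS $k$ sends
$$X_0=\frac{X_1+\dots+X_m}{g-1}+X',$$
where $X'\sim\mathcal N(0,d)$ is an independent private codeword. The first layer arrives with power $q$ and costs total power $q/g$.

We use [5, Thms. 1 and 3]. With $m$ links of rate $r$ and equicorrelated Gaussian inputs, jointly typical codeword tuples achieve every rate below
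$$\min\{mr-\Gamma,\ \tfrac12\ln(1+\mathrm{SNR})\}.$$
Here $\Gamma$ is the total correlation of the inputs, and SNR is the signal-to-noise ratio of their sum.

Treating $X'$ as noise, we have $mr=B$ and $\mathrm{SNR}=gu$. Both terms equal $\frac12\ln(1+gu)$. Typicality also keeps the power of $X_0$ arbitrarily close to its nominal value.

The user subtracts this layer and decodes $X'$ at rate $\frac12\ln(1+d)$, for a total of $R_g$. Each BS leads once and helps $m$ times, so its average power is $\Pi/K=P$. ∎

### B. One Informed Relay with $m$ Helpers

Let $V_t=tS+\beta_t$, where $\beta$ is an independent standard Brownian motion and $V_1=Y$. Let $\phi_t(x)=x/(1+tx)$. We use three standard facts, valid for any discrete side information $D$ independent of $\beta$.

- **(F1)** $I(S;V_t|D)=\frac n2\int_0^t\operatorname{mmse}(S|D,V_r)\,dr$ [17].
- **(F2)** For $t\le t'$, $\operatorname{mmse}(S|D,V_{t'})\le\phi_{t'-t}(\operatorname{mmse}(S|D,V_t))$, by linear estimation from the increment.
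- **(F3)** If $I(S;Y|D)\ge\frac n2\ln(1+x)$, then $I(S;V_t|D)\ge\frac n2\ln(1+tx)$ for $t\le1$, by the conditional entropy power inequality.

**Lemma 1.** *Let $g\le g^\dagger$. Let $S\in\mathbb R^n$ and $D=(D_1,\dots,D_m)$ be functions of a finite random variable, with $I(S;Y)=nR'\ge nR_g$ and $\sum_lH(D_l)\le nB'$. Assume one of the following.*

*(a) $S=X_0+\dots+X_m$, where $X_l$ is a function of $D_l$ for $l\ge1$ and $\sum_{l=0}^m\|X_l\|^2\le\Pi$. In this case put $\eta=0$.*

*(b) For some $\eta\ge0$,*
$$\sum_l\operatorname{mmse}(S|D_l)+(g-1)^2\operatorname{mmse}(S|D)\le(m+1-2g)s+g^2\Pi+\eta.$$

*Then $R'-R_g\le B'-B_g+\eta/2$.*

**Proof.** Put $d_1=s-(g-1)q/m$, $N=q/u_0$ and $\tau=1/(N-d)$. Since $g\le g^\dagger$, we have $N\ge1+d$, so $0<\tau\le1$. Substitution gives
$$\tfrac1\tau+d=N,\qquad \tfrac1\tau+d_1=(g-1)N,\qquad \tfrac1\tau+s=\frac{(m-1)(g-1)}{m+1-g}N,\tag{4}$$
$$md_1+(g-1)^2d=(m+1-2g)s+g^2\Pi.\tag{5}$$
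Also,
$$\omega:=\frac gN-\frac1{1+d}=\frac{u_0/u-1}{1+d}\ge0,$$
and $\omega=0$ unless $d=0$.

Let $v,v_l,v_D$ be the mmse of $S$ given $V_t$, $(D_l,V_t)$ and $(D,V_t)$, respectively. Put
$$\Delta=v-\phi_t(s),\qquad \Delta_l=v_l-\phi_t(d_1),\qquad \Delta_D=v_D-\phi_t(d).$$
Subadditivity of entropy gives
$$nB'\ge\sum_lI(D_l;V_\tau)+H(D|V_\tau)\ge\sum_lI(D_l;V_\tau)+I(D;Y)-I(D;V_\tau).$$
By (F1) and (4), this implies
$$2(B'-B_g)-2(R'-R_g)\ge\int_0^\tau\Big[(m-1)\Delta-\sum_l\Delta_l\Big]dt-\int_\tau^1\Delta_D\,dt.\tag{6}$$
By (F3), $\int_0^t\Delta\ge0$ for every $t\le1$.

*Case (b).* Let $\delta_l=\operatorname{mmse}(S|D_l)$ and $\delta=\operatorname{mmse}(S|D)$. Use (F2) and the concavity of $\ln(1+\tau x)$ and of $\ln\frac{1+x}{1+\tau x}$ to get
$$\int_0^\tau\Delta_l\le\frac{\delta_l-d_1}{(g-1)N},\qquad\int_\tau^1\Delta_D\le(\delta-d)\Big(\frac1{1+d}-\frac1N\Big).$$
By (b) and (5), $\sum_l(\delta_l-d_1)\le\eta-(g-1)^2(\delta-d)$. The right side of (6) is therefore at least $\omega(\delta-d)-\eta\ge-\eta$.

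*Case (a).* Let $\Sigma$ be the Gram matrix of vectors $x_0,\dots,x_m$, and let $\sigma=\sum_kx_k$. Define $a(\Sigma)=|\sigma|^2$. Let $a_l(\Sigma)$ and $a_D(\Sigma)$ be the squared distances from $\sigma$ to $\operatorname{span}(x_l)$ and to $\operatorname{span}(x_1,\dots,x_m)$. The function $a$ is linear in $\Sigma$, and $a_l,a_D$ are concave.

We first show that $\operatorname{tr}\Sigma\le\Pi$ implies
$$\sum_la_l+(g-1)^2a_D\le(m+1-2g)a+g^2\Pi.\tag{7}$$
Project $\sigma$ and $x_0$ onto $\operatorname{span}(x_1,\dots,x_m)$, obtaining $f$ and $x_0'$. Then $|x_0|^2=a_D+|x_0'|^2$, and
$$2g|f|^2=2g\langle f,x_0'\rangle+2g\sum_{l\ge1}\langle f,x_l\rangle\le|f|^2+\sum_l(a-a_l)+g^2(\Pi-a_D).$$
Since $|f|^2=a-a_D$, this is (7).

If $2g\ge m+1$, apply (7) to the centered inputs. Their sum has variance at least $s$, so (b) holds with $\eta=0$. We may therefore assume $2g<m+1$.

Consider the convex set
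$$\mathcal K_t=\Big\{\Sigma\succeq0:\ ta(\Sigma)<1,\ \ \operatorname{tr}\Sigma+\frac{t|\Sigma\mathbf 1|^2}{1-ta(\Sigma)}\le\Pi\Big\}.$$
Let $\Sigma\in\mathcal K_t$. It is the posterior covariance of a Gaussian vector whose sum is observed at SNR $t$, with prior covariance
$$\Sigma+\frac{t\,\Sigma\mathbf 1\mathbf 1^{\mathsf T}\Sigma}{1-ta}.$$
This prior has trace at most $\Pi$. Hence (7) holds on $\mathcal K_t$ after replacing each of $a,a_l,a_D$ by its image under $\phi_t^{-1}$.

Let $\hat X_k=\mathbb E[X_k|V_t]$ and $\hat S=\sum_k\hat X_k$. Let $\Sigma(t)$ be the Gram matrix of the errors $X_k-\hat X_k$. Because $\beta$ is independent of the inputs,
$$\langle\hat X_k,V_t-t\hat S\rangle=t(\Sigma(t)\mathbf 1)_k,\qquad\|V_t-t\hat S\|^2=t(1-tv).$$
Cauchy–Schwarz and $\|X_k\|^2=\Sigma(t)_{kk}+\|\hat X_k\|^2$ now give $\Sigma(t)\in\mathcal K_t$. At $\Sigma(t)$ we have $a=v$, $a_l\ge v_l$ and $a_D\ge v_D$.

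The Gaussian inputs of Appendix A give another point of $\mathcal K_t$, with values $\phi_t(s),\phi_t(d_1),\phi_t(d)$. By (5), the transformed inequality (7) is tight there. Move from this point towards $\Sigma(t)$, use the concavity of $a_l$ and $a_D$, and differentiate at the starting point. This gives
$$(1+td_1)^2\sum_l\Delta_l+(g-1)^2E(t)\le(m+1-2g)(1+ts)^2\Delta,$$
where $E(t)=(1+td)^2\Delta_D$. The right side of (6) is therefore at least
$$\int_0^\tau\lambda\Delta\,dt+\int_0^\tau\frac{(g-1)^2E}{(1+td_1)^2}\,dt-\int_\tau^1\frac{E}{(1+td)^2}\,dt,\tag{8}$$
where
$$\lambda(t)=m-1-(m+1-2g)\Big(\frac{1+ts}{1+td_1}\Big)^2.$$

The function $\lambda$ is nonincreasing. By (4), $\lambda(\tau)\ge0$, because
$$(m+1-g)^2-(m+1-2g)(m-1)=(g-2)^2+2(m-1)\ge0.$$
Integration by parts shows that the first integral in (8) is nonnegative.

By (F2), $\delta_t=\phi_t^{-1}(v_D)$ is nonincreasing in $t$. Hence so is $E(t)=(\delta_t-d)(1+td)/(1+t\delta_t)$. By (4), the last two terms of (8) total at least $\omega E(\tau)$. This is nonnegative, since either $\omega=0$, or $d=0$ and $E\ge0$. ∎

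### C. Almost Independent Fronthaul Messages

Suppose that the capacity equals $R=KC$. Take codes whose rates tend to $R$ and whose error probabilities vanish. With $W=(W_1,\dots,W_K)$, Fano's inequality gives
$$I(S;Y)\ge nR-o(n),\qquad\sum_kH(W_k)-H(W)=o(n).\tag{9}$$
Apart from the power and conferencing constraints, the converses use only (9).

The $W_k$ need not be exactly independent, and $o(n)$ shared bits can create large correlations. We handle this by passing to a limit space.

Fix a free ultrafilter and take all limits along it. Let $\mathcal H$ be the Hilbert space ultraproduct of the spaces of $\mathbb R^n$-valued functions of $W$. Its elements are norm-bounded sequences, modulo those whose norms tend to zero.

Call a function $Q$ of $W$ *negligible* if $H(Q)=o(n)$. For a function $T$ of $W$, let $\mathcal H(T)$ be the closed span of the functions of $(T,Q)$, over all negligible $Q$. Let $\mathsf E_T$ be the orthogonal projection onto $\mathcal H(T)$. Then
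$$\|G-\mathsf E_TG\|^2=\inf_Q\lim\operatorname{mmse}(G|T,Q).\tag{10}$$

**Lemma 2.** *If $A,A',\Lambda$ are functions of $W$ and $I(A;A'|\Lambda)=o(n)$, then $\mathsf E_{A'\Lambda}\mathsf E_{A\Lambda}=\mathsf E_\Lambda$.*

**Proof.** Let $G$ be a norm-bounded function of $(A,\Lambda,Q_1)$, with $Q_1$ negligible. Let $Q_2$ be any negligible variable, and put $\Lambda'=(\Lambda,Q_1,Q_2)$. Then $I(A;A'|\Lambda')=n\delta_n$ with $\delta_n\to0$.

Observe $G$ in independent Gaussian noise at SNR $\sigma=\sqrt{\delta_n+1/n}$, and call the result $V$. Then
$$I(G;V|\Lambda')-I(G;V|A',\Lambda')=I(A';V|\Lambda')\le n\delta_n.$$
By (F1) and the monotonicity of the mmse,
$$\operatorname{mmse}(G|\Lambda',V)\le\operatorname{mmse}(G|A',\Lambda')+2\delta_n/\sigma.$$
Moreover, $I(W;V)\le n\sigma\|G\|^2/2=o(n)$.

The strong functional representation lemma [18] writes $V=f(W,\Theta)$, with $\Theta$ independent of $W$ and
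$$H(V|\Theta)\le I(W;V)+\ln(1+I(W;V))+O(1).$$
By Markov's inequality, some value $\theta$ makes $Q=f(W,\theta)$ negligible and satisfies
$$\operatorname{mmse}(G|\Lambda',Q)\le\operatorname{mmse}(G|\Lambda',V)+o(1).$$

By (10), $G$ is therefore as close to $\mathcal H(\Lambda)$ as to the larger space $\mathcal H(A',\Lambda)$. Its two projections coincide. Such $G$ are dense in $\mathcal H(A,\Lambda)$, which proves the lemma. ∎

Let $F=(F_i)$ and $F'=(F_i')$, where $F_i$ and $F_i'$ are functions of $W_i$. Suppose that, for each $i$, one of them determines the other. Let $F\wedge F'$ consist of the coarser ones. Then
$$I(F;F'|F\wedge F')\le I(W_{\mathcal A};W_{\mathcal A^c})=o(n),$$
where $\mathcal A$ is the set of indices at which $F_i$ is the finer one. Lemma 2 gives $\mathsf E_F\mathsf E_{F'}=\mathsf E_{F\wedge F'}$.

Define $p[F_i]=\mathsf E_{(F_i,W_{-i})}$. These projections commute for different $i$, and
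$$\mathsf E_{(F_1,\dots,F_K)}=\prod_ip[F_i].\tag{11}$$

**Lemma 3.** *Allow any number of rounds. Let $U$ be the list of all conferencing messages, and let $U_k$ list those sent or received by BS $k$. Put $\bar X_k=\mathsf E_UX_k$ and $F=\sum_k\bar X_k=\mathsf E_US$. Then $\bar X_k\in\mathcal H(U_k)$, and*
$$\|S-F\|^2+\sum_k\|\bar X_k\|^2\le\Pi,\tag{12}$$
$$\sum_kH(U_k)-H(U)\le nB+o(n).\tag{13}$$

**Proof.** Order the messages as $\mu_1,\mu_2,\dots$. View $U_k$ as a conversation between BS $k$ and all the other BSs together.

A message $\mu_i$ sent by BS $k$ reduces the conditional mutual information between $W_k$ and $W_{-k}$ by $I(\mu_i;W_{-k}|U_k^{<i})$. A message received by BS $k$ cannot increase it. Also, $(W_{-k},U_k^{<i})$ determines $U^{<i}$. Hence
$$I(W_k;W_{-k}|U_k)+\sum_{i\text{ sent by }k}I(\mu_i;U^{<i}|U_k^{<i})\le I(W_k;W_{-k})=o(n).\tag{14}$$

Since $(W_{-k},U_k)$ determines $U$, it follows that $I(W_k;U|U_k)=o(n)$ and $I(W_j;W_k|U)=o(n)$ for $j\ne k$. By Lemma 2, $\bar X_k=\mathsf E_{U_k}X_k$, and the vectors $X_k-\bar X_k$ are mutually orthogonal. This gives (12).

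Expand each $H(U_k)$ by the chain rule. The received messages contribute at most $nB$ in total. By (14), the sent messages contribute at most $H(U)+o(n)$. This gives (13). ∎

### D. Proof of Theorem 2

Properly color the edges with $1,\dots,m$. Let $D_l$ consist of the $K$ messages sent along edges of color $l$, one from each BS. Then $\sum_lH(D_l)\le nB$.

Let $o_i=p[\text{constant function of }W_i]$. The space $\mathcal H$ is the orthogonal sum of the ranges $\mathcal H_{\mathcal A}$ of
$$\prod_{i\in\mathcal A}(I-o_i)\prod_{i\notin\mathcal A}o_i,\qquad\mathcal A\subseteq[K].$$
All the projections (11) preserve these ranges. On $\mathcal H_{\mathcal A}$, their factors with $i\notin\mathcal A$ act as the identity. We claim that, for $\mathcal A\ne\emptyset$,
$$\sum_k\mathsf E_{T_k}\preceq I+\sum_l\mathsf E_{D_l}\quad\text{on }\mathcal H_{\mathcal A}.\tag{15}$$

Note that $\mathsf E_{T_k}$ vanishes on $\mathcal H_{\mathcal A}$ unless $\mathcal A$ lies in the closed neighborhood of $k$. There are three cases.

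- If $\mathcal A=\{i\}$, both sides of (15) equal $I+\sum_{k\sim i}p[W_{ki}]$.
- If $\mathcal A=\{j,k\}$ is an edge of color $l$, only $j$ and $k$ contribute, because there are no triangles. The left side is $p[W_{jk}]+p[W_{kj}]$. These projections commute, so their sum is at most $I+p[W_{jk}]\,p[W_{kj}]=I+\mathsf E_{D_l}$.
- For any other $\mathcal A$, at most one BS contributes, because there are no cycles of length three or four. The left side is at most $I$.

Let $S^\circ$ be $S$ minus its component in $\mathcal H_\emptyset$. Put $\mathsf A=I+\sum_l\mathsf E_{D_l}$ and $G=\mathsf A^{-1}S^\circ$, which is orthogonal to $\mathcal H_\emptyset$. By Cauchy–Schwarz and (15),
$$\langle G,\mathsf AG\rangle=\langle G,S\rangle=\sum_k\langle\mathsf E_{T_k}G,X_k\rangle\le\sqrt{\Pi\,\langle G,\mathsf AG\rangle}.$$
Thus $S^\circ=G+\sum_l\mathsf E_{D_l}G$ splits into $m+1$ signals of total power $\langle G,\mathsf AG\rangle\le\Pi$.

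We now return to finite $n$. Choose a negligible $Q$, a function $c(Q)$ approximating $S-S^\circ$, and functions $X_l'(D_l,Q)$ approximating $\mathsf E_{D_l}G$. Put
$$S'=S-c(Q),\qquad X_0'=S'-\sum_{l\ge1}X_l'.$$
The total power of $X_0',\dots,X_m'$ exceeds $\Pi$ by an arbitrarily small amount. Also,
$$I(S';S'+Z)\ge I(S;Y|Q)\ge nR-o(n),\qquad\sum_lH(D_l,Q)\le nB+o(n).$$
Rescale so that the total power is at most $\Pi$. By concavity in the SNR, this costs arbitrarily little mutual information per symbol.

If $g\le g^\dagger$ and $R>R_g$, Lemma 1(a) gives a contradiction. Together with Theorem 1, this proves the first statement.

For every $g$, Cauchy–Schwarz bounds the power of the rescaled sum by $(m+1)\Pi$. Hence $R\le\frac12\ln(1+(m+1)\Pi)$. If $g>g^\dagger$, then $u=\Pi$, so $e^{2R_g}=1+g\Pi$. Finally,
$$(m+1-g)\Pi<(m+1-g^\dagger)\Pi=m(1-2/g^\dagger)<m-1.\qquad∎$$

### E. Proof of Theorem 3

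Take indices modulo $3$. Put $a_i=p[W_{i+1,i}]$ and $b_i=p[W_{i-1,i}]$, and write $\bar a=I-a$ for a projection $a$. By (11), the projections $\mathsf E_k=\mathsf E_{T_k}$ are
$$\mathsf E_1=b_2a_3,\qquad\mathsf E_2=b_3a_1,\qquad\mathsf E_3=b_1a_2.$$
For each $k$, the projections $a_k\mathsf E_k$ and $b_{k-1}\mathsf E_{k-1}$ correspond to a partition of the six messages into two descriptions. The average of $\mathsf E_{D_1}+\mathsf E_{D_2}$ over these three partitions is
$$\mathsf M=\tfrac13\sum_k(a_k+b_k)\mathsf E_k.$$

**Lemma 4.** *Let $g\ge17/6$, $x_k=\mathsf E_kx_k$ and $F=x_1+x_2+x_3$. Then*
$$\langle F,\mathsf MF\rangle\ge(2g-1)\|F\|^2-g^2\sum_k\|x_k\|^2.$$

**Proof.** Put $e_k=gx_k-\mathsf E_kF$. The claim is equivalent to
$$\sum_k\|e_k\|^2+\Big\langle F,\Big(I+\mathsf M-\sum_k\mathsf E_k\Big)F\Big\rangle\ge0.$$
Using $I-\mathsf E_3=\bar b_1+\bar a_2-\bar b_1\bar a_2$ and its cyclic shifts, we have
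$$3\Big(I+\mathsf M-\sum_k\mathsf E_k\Big)=\sum_k(\bar a_k+\bar b_k)(I-\mathsf E_k)-\sum_k\bar b_k\bar a_{k+1}\succeq\sum_k\big(2\bar a_k\bar b_{k+1}-\bar b_k\bar a_{k+1}\big).$$
The last step uses $I-\mathsf E_k\succeq\bar b_{k+1}$ and $I-\mathsf E_k\succeq\bar a_{k-1}$.

Put $L=\bar b_1\bar a_2$ and $w=\bar a_1\bar b_2F=\bar a_1\bar b_2x_3$. It suffices to prove
$$\|LF\|^2\le2\|w\|^2+\tfrac32\big(\|a_1e_1\|^2+\|b_2e_2\|^2+\|\bar b_1e_1\|^2+\|\bar a_2e_2\|^2\big)\tag{16}$$
and its cyclic shifts, because the three brackets sum to $2\sum_k\|e_k\|^2$.

Let $\gamma=g-1$, $J=a_1b_2$ and $\xi_j=LJx_j$. The definition of $e_k$ gives
$$\gamma x_1=e_1+a_3Jx_2+\mathsf E_1x_3,\qquad\gamma x_2=e_2+b_3Jx_1+\mathsf E_2x_3.$$
The operator $L$ annihilates $x_3$, $\mathsf E_1x_3$ and $\mathsf E_2x_3$. Moreover, $LJx_3=Lw$, because $\bar b_1a_1b_1=-\bar b_1\bar a_1b_1$ and $\bar a_2b_2a_2=-\bar a_2\bar b_2a_2$. Applying $L$ and $LJ$ to the two equations yields
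$$\gamma LF=Le_1+Le_2+a_3\xi_2+b_3\xi_1,$$
$$\gamma\xi_1=LJe_1+a_3\xi_2+a_3Lw,\qquad\gamma\xi_2=LJe_2+b_3\xi_1+b_3Lw.$$
The triangle inequality in $\mathcal H\oplus\mathcal H$ now gives
$$\|LF\|\le\frac{2\|Lw\|+\sqrt2\,\|(LJe_1,LJe_2)\|}{\gamma(\gamma-1)}+\frac{\sqrt2}{\gamma}\|(Le_1,Le_2)\|.\tag{17}$$

The operators $t_i=(a_i-b_i)^2$ commute with all six projections, as in the theory of two subspaces [19]. They satisfy $a_ib_ia_i=(1-t_i)a_i$ and $\bar a_ib_i\bar a_i=t_i\bar a_i$, and the same identities with $a_i$ and $b_i$ exchanged.

Split $\mathcal H$ along the joint spectral projections of $(t_1,t_2)$ on a grid, and let the mesh tend to zero. This allows us to treat $t_1,t_2$ as numbers in $[0,1]$. Then
$$\|Lw\|^2=(1-t_1)(1-t_2)\|w\|^2,$$
$$\|(LJe_1,LJe_2)\|^2=t_1t_2\big(\|a_1e_1\|^2+\|b_2e_2\|^2\big),$$
$$\|(Le_1,Le_2)\|^2=t_2\|\bar b_1e_1\|^2+t_1\|\bar a_2e_2\|^2.$$
By Cauchy–Schwarz, (17) implies (16) provided that
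$$\frac{2(1-t_1)(1-t_2)+\frac43t_1t_2}{\gamma^2(\gamma-1)^2}+\frac{4\max\{t_1,t_2\}}{3\gamma^2}\le1.$$
The left side decreases in $\gamma$ and is convex in each $t_i$. At $\gamma=11/6$, its values at the corners of the square are $2592/3025$, $48/121$ (twice) and $2928/3025$. All are below $1$. ∎

Apply Lemma 4 to the vectors $\bar X_k$ of Lemma 3. With $\delta=\|S-\mathsf E_US\|^2$, (12) shows that one of the three partitions satisfies
$$\sum_{l=1}^2\|S-\mathsf E_{D_l}S\|^2+(g-1)^2\delta\le(3-2g)\|S\|^2+g^2\Pi.$$

Suppose $R>R_g$. Then $\|S\|^2\ge s$, and $3-2g<0$. By (10), for any $\eta>0$, Lemma 1(b) applies to descriptions $(D_l,Q)$ with a suitable negligible $Q$. It gives $R\le R_g+\eta/2$, which is a contradiction for small $\eta$.

Theorem 1 gives the other direction. The statement about (3) follows from (2), since $(2g-3)/(3-g)^2=96$ at $g=17/6$. ∎

### F. Proof of Theorem 4

Put $\hat\Pi=1+\Pi$ and
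$$y=\lim e^{2I(S;Y)/n},\qquad x=\lim e^{2I(S;Y|U)/n},\qquad x_1=1+\tfrac13\sum_k\|S-\mathsf E_{U_k}S\|^2.$$
Negligible side information changes mutual informations by $o(n)$. Hence (10) and the maximum entropy bound give
$$y\le1+\|S\|^2,\qquad x\le1+\|S-F\|^2\le\min\{x_1,\hat\Pi\}.$$

For any $\gamma\ge2$, Lemma 3 gives
$$2\gamma\|F\|^2=2\gamma\sum_k\langle\mathsf E_{U_k}S,\bar X_k\rangle\le\sum_k\|\mathsf E_{U_k}S\|^2+\gamma^2(\Pi-\|S-F\|^2).$$
Together with the preceding bounds, this implies
$$3x_1\le3y-2\gamma(y-x)+\gamma^2(\hat\Pi-x).\tag{18}$$

Let $V$ be $Y$ plus independent Gaussian noise of variance $\nu\ge0$. Every message occurs in two of the $U_k$, so Shearer's inequality gives $\sum_kH(U_k|V)\ge2H(U|V)$. Using (13) and $H(U)\ge I(U;Y)$, we obtain
$$nB+o(n)\ge\sum_kI(U_k;V)-2I(U;V)+I(U;Y).$$
By (F3) and the maximum entropy bound,
$$\frac1\varepsilon\ge\frac yx\cdot\frac{(y+\nu)(x+\nu)^2}{(x_1+\nu)^3}\qquad\text{for all }\nu\ge0.\tag{19}$$

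We claim that, for some $\gamma\in[2,3)$,
$$y\le\frac{\gamma\hat\Pi}{1+\varepsilon\theta/(3-\gamma)},\qquad\theta=\frac{4(\gamma-1)}{\gamma^2}.\tag{20}$$

If $x+y\le2\hat\Pi$, let $\nu\to\infty$ in (19) to get $x\ge\varepsilon y$. This proves (20) with $\gamma=2$.

Otherwise, (18) forces $x<\hat\Pi$. Take $\gamma=(y-x)/(\hat\Pi-x)>2$. Then (18) reads
$$x_1\le\tilde x:=y-\gamma(y-x)/3,$$
and $x_1\ge x$ gives $\gamma\le3$. Put
$$N=\frac{2(3-\gamma)(y-x)}{3(\gamma-2)}.$$
If $N\ge x$, choose $\nu=N-x$ in (19) to obtain
$$\frac1\varepsilon\ge\frac yx\cdot\frac4{\gamma^2(3-\gamma)}.\tag{21}$$

If $N<x$, choose $\nu=0$ to obtain $1/\varepsilon\ge y^2x/\tilde x^3$. Now decrease $x$ with $y$ fixed, and let $\gamma,\tilde x,N$ follow their formulas. While $\gamma>2$, $\tilde x$ increases, so this inequality remains true. By continuity, we reach $N=x$ before $x$ reaches $0$ or $\gamma$ reaches $2$. At that point the inequality is (21).

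In both cases, substituting $(\gamma-1)x=\gamma\hat\Pi-y$ into (21) proves (20).

Finally, put $\gamma'=79\gamma/80$. We have $\gamma(\gamma-1)\ge5(\gamma-2)$ and $(\gamma-2)(3-\gamma)\le1/4$, so
$$\frac{(\gamma-2)^2(3-\gamma)}{4\gamma(\gamma-1)}\le\frac1{80}.$$
This is equivalent to $\theta(3-\gamma')\ge3-\gamma$. Hence (20) gives
$$\frac y{\hat\Pi}\le\frac{80}{79}\max_{0<z<3}\frac{z(3-z)}{3-z+\varepsilon}=\frac{80}{79}\big(\sqrt{3+\varepsilon}-\sqrt\varepsilon\big)^2.$$
Since $e^{2R}\le y$, the upper bound follows. The lower bound is Theorem 1 with (2), and $\frac12\log_2\frac{80}{79}<0.01$. ∎
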